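\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\BigO}{\mathcal O}
\newcommand{\Ent}{\mathcal H}
\newcommand{\Miss}{\mathcal M}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\unif}{\mathbf 1_d/d}
\setlist[enumerate]{leftmargin=*,topsep=2pt,itemsep=1pt,label=(\alph*)}

\title{Meta-Learning Bandit Algorithms in Both Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online meta-learning over $T$ bandit tasks with $d$ arms and $m$ rounds, where each task may be stochastic or adversarial and the learner is not told which.
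\citet{khodak2023} asked whether one algorithm can exploit task-similarity in both cases.
We give an efficient algorithm that does so task by task.
It competes with the best initialization in hindsight on regret bounds defined by the true optimal arms and the true gaps, although it observes neither.
If at most $s$ arms are ever optimal and all gaps are at least $\Delta$, with $\Delta=0$ standing for arbitrary adversarial tasks, its task-averaged regret is
\[
\tilde\BigO\Big(\min\big\{\sqrt{sm},\,s/\Delta\big\}+\min\big\{\sqrt{sdm/T},\,d/\Delta\big\}\Big).
\]
We show that this rate is minimax optimal up to logarithmic factors.
The algorithm does not know $\Delta$, and it needs $s$ only to optimize the second term.
For a general distribution $q$ of optimal arms the first term becomes $\sum_a\min\{\sqrt{mq(a)},1/\Delta\}$, a truncated Tsallis entropy, for which we also prove a matching lower bound.
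\end{abstract}

\section{Introduction}

A learner that solves many related problems should get better at solving them.
Online-within-online meta-learning makes this precise: the learner faces a sequence of online tasks and is judged by its regret averaged across them~\citep{denevi2019,khodak2019}.
With bandit feedback the potential saving is large.
A single $d$-armed task of length $m$ costs order $\sqrt{dm}$ if it is {\em adversarial} and order $d\log(m)/\Delta$ if it is {\em stochastic} with gap $\Delta$.
In both cases the factor $d$ pays for exploring arms that experience might have ruled out.

For a single task one need not know which of the two worlds one is in~\citep{bubeck2012,zimmert2021}.
In meta-learning the two worlds have been treated separately.
Stochastic meta-learners rely on the stochastic model to estimate a prior or to identify optimal arms.
Adversarial ones have guarantees that do not reach the $1/\Delta$ scale.
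\citet{khodak2023}, who introduced the adversarial problem, close with two questions about multi-armed bandits (MAB).
Can the regret depend on the {\em true} optimal arms without a gap assumption?
And can a meta-learner enjoy the best of both worlds?

We answer both with one algorithm.
It (a)~has regret depending on the effective number of optimal arms in place of $d$, and (b)~charges each task at the rate of its own world, even when stochastic, corrupted and adversarial tasks are interleaved in an arbitrary order.

\subsection{Main contributions}

Our main result (Theorem~\ref{thm:main}) is an oracle inequality.
Each task $t$ has an explicit function $U_t(q)$ of an initialization $q$ in the simplex.
It depends on the task's true optimal arm, its gap $\Delta_t$, and its amount of corruption $\zeta_t$.
Algorithm~\ref{alg:meta} sees none of these, yet it competes with the best $q$ up to a factor $\log^4(dm)$ and an additive $\tilde\BigO(1/\sqrt T)$ term per task.
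For example, if at most $s$ arms are ever optimal then its task-averaged regret is
\begin{equation}\label{eq:headline}
\tilde\BigO\left(\frac1T\sum_{t=1}^T\Big(\min\Big\{\sqrt{sm},\frac s{\Delta_t}\Big\}+\zeta_t\Big)+\sqrt{\frac{sdm}T}\right).
\end{equation}
If no bound on $s$ is known, only the last term changes, to $d\sqrt{m/T}$.

We then prove lower bounds (Theorem~\ref{thm:lower}) that determine the minimax rate up to logarithmic factors, for all gaps at once.
Thus not knowing the world costs a meta-learner at most logarithmic factors.
The rate also shows a difference between the worlds.
Up to logarithms, transfer starts to help after $s$ adversarial tasks, but only after $s\max\{1,m\Delta^2/d\}$ tasks with gap $\Delta$.

The usual approach to such results is to run an online learner on the regret-upper-bounds of the tasks~\citep{khodak2019}.
That is not available here, because $U_t$ is never observed.
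An under-explored arm can be optimal on many tasks without being noticed.
Other arms can look excellent for a while without being optimal, and exploring them spoils the rate on later stochastic tasks.
We therefore keep an account for every arm and exploration rate.
An account is charged the measured cost of its exploration, and it is credited when its arm determines the outcome of a task.
The analysis shows that credits to useless arms are covered by negative terms in the regret, while any excess regret against the optimal arm is matched by credit that arm would have earned.

\subsection{Related work}

The closest work is \citet{khodak2023}, who tune mirror descent with the Tsallis regularizer.
Their bounds depend on the entropy of the {\em estimated} optima, or on that of the true optima if every task has a gap in total loss.
\citet{azizi2022} compete with the best set of $s$ arms.
They obtain task-averaged regret $\tilde\BigO(s\sqrt{sm})$ plus a term decaying as $m/\sqrt[3]T$, also for adversarial tasks.
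They improve the leading term to $\tilde\BigO(\sqrt{sm})$ for stochastic tasks whose optimal arms can be identified.
Neither paper has a guarantee of order $s/\Delta$.
Other meta-learners assume stochastic tasks drawn from a distribution~\citep{azar2013,kveton2021,simchowitz2021}, or treat adversarial linear contextual tasks~\citep{li2026}.
We know of no earlier best-of-both-worlds guarantee for meta-learning under bandit feedback.

Tracking a few recurring actions without known task boundaries is called long-term memory.
\citet{zheng2019} obtain the best of both worlds for it under full information, and also treat adversarial bandits with sparse losses.
Recent work on switching regret shows that oblivious adversaries permit guarantees that adaptive ones do not~\citep{marinov2021,qian2026,zhang2026}.
In particular, \citet{zhang2026} raises the learning rate of a main learner once subroutines have gained enough on it.
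Our credits follow the same principle of paying for exploration out of realized gains.

Several of our components are standard.
Sampling an arm less often the further it has fallen behind is the idea of \citet{bubeck2012}, and unequal guarantees across arms were studied by \citet{lattimore2015}.
The exploitation rule is Prod with several learning rates and starting times~\citep{cesabianchi2007,blum2007,gaillard2014}.
Our gap condition and the self-bounding argument follow \citet{wei2018,lykouris2018,zimmert2021}.
The account update is a form of log-barrier mirror descent with a constant step-size~\citep{foster2016,wei2018}.
What is new is the construction of the charges and credits, and the proof that they control the unobserved regret.

\section{Learning the handicaps of bandit algorithms}\label{sec:setup}

There are $d\ge2$ arms.
At the start of task $t\in[T]$ the adversary, knowing the past, fixes mean losses $\ell_{t,1},\dots,\ell_{t,m}\in[0,1]^d$ and a comparator arm $\mathring a_t$.
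The comparator is usually the true optimum, but our upper bound holds for any choice.
On round $i$ the learner plays $a_{t,i}$ and observes only a value in $[0,1]$ with conditional mean $\ell_{t,i}(a_{t,i})$.
This covers noiseless adversarial losses as well as i.i.d.\ ones.
The {\bf task-averaged regret} is $\Reg/T$, where
\[
\Reg=\E\sum_{t=1}^T\sum_{i=1}^m\big(\ell_{t,i}(a_{t,i})-\ell_{t,i}(\mathring a_t)\big).
\]
We write $\triangle$ for the simplex on $[d]$ and set $1/0=\infty$.
The symbol $\lesssim$ hides absolute constants and $\tilde\BigO$ hides powers of $\log(dm)$.

\begin{Def}\label{def:gap}
Task $t$ has {\bf gap} $\Delta_t\in(0,1]$ with {\bf corruption} $\zeta_t$ if there are $\zeta_{t,i}\ge0$ summing to $\zeta_t$ such that $\ell_{t,i}(a)-\ell_{t,i}(\mathring a_t)\ge\Delta_t-\zeta_{t,i}$ for all $i$ and all $a\ne\mathring a_t$.
By convention, every task also admits $(\Delta_t,\zeta_t)=(0,0)$.
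\end{Def}

A stochastic task with a unique best arm has its usual gap and $\zeta_t=0$.
Our results hold for any admissible pair chosen at the start of each task.
The bounds we compete with are
\begin{equation}\label{eq:U}
U_t(q)=\min\left\{m,\sqrt{\frac m{q(\mathring a_t)}},\frac1{q(\mathring a_t)\Delta_t}\right\}+\sum_{a=1}^d\min\left\{\sqrt{mq(a)},\frac1{\Delta_t}\right\}+\zeta_t,\qquad q\in\triangle .
\end{equation}
If arm $a$ is initially sampled at rate $q(a)$, the first term is the cost of finding $\mathring a_t$ and the second is the cost of checking all the arms.

We fix a sufficiently large absolute constant $c$ and set
\[
\lambda=c\log(dm),\qquad\Lambda=c\lambda^2,\qquad\kappa=c\lambda,\qquad\xi=\frac1{100\kappa},\qquad\beta=\frac\xi\lambda,\qquad\alpha=\frac1{50}.
\]

\subsection{Probing and betting as a base-learner}\label{sec:base}

We drop the task index in this subsection.
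The base-learner takes a vector of {\bf handicaps} $b\in(0,2m]^d$, where $b(a)$ is roughly the regret it tolerates against arm $a$.
The corresponding sampling rate is $x(a)=\Lambda m/b(a)^2$.
Arms with $b(a)=2m$ are never probed, and we require the {\bf load} $\sum_{a:b(a)<2m}x(a)$ to be at most $\xi$.

\paragraph{Probing.}
The learner keeps cumulative loss estimates $\hat L_i(a)=\sum_{j\le i}\hat\ell_j(a)$ and the following quantities, which are all zero at $i=0$:
\begin{align*}
B_i(a)&=b(a)\sqrt{i/m},&
W_i(a)&=\max\big\{B_i(a),\tfrac18\min\{i,G_{i-1}(a)\}\big\},\\
\Phi_i&=\min_v\big[\hat L_i(v)+2W_i(v)\big],&
G_i(a)&=\max_{0\le j\le i}\big[\hat L_j(a)-W_j(a)-\Phi_j\big].
\end{align*}
Here $W_i(a)$ is a confidence width, nondecreasing in $i$.
The {\bf lag} $G_i(a)$ is the most by which $a$ has certifiably trailed another arm.
On round $i$ the learner {\em probes} arm $a$ with probability
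\[
g_i(a)=\frac{\Lambda i}{W_i(a)^2}\,1\{B_i(a)<2i\}\le x(a).
\]
With the remaining probability it {\em exploits}, playing $a_i\sim w_i$.
After observing $y_i$ it sets
\[
\hat\ell_i(a)=\frac{y_i1\{\text{probe }a\}}{g_i(a)},\qquad
\hat r_i(a)=\frac{y_i1\{\text{exploit},\,a_i\ne a\}}{1-\|g_i\|_1}-(1-w_i(a))\hat\ell_i(a),
\]
with $0/0=0$.
If $g_i(a)>0$, these are unbiased for $\ell_i(a)$ and for $r_i(a)=\langle w_i,\ell_i\rangle-\ell_i(a)$.

\paragraph{Betting.}
There is one bettor for each arm $a$, starting round $j$, and power of two $\eta\in[\frac1{16m},1]$.
Its initial wealth is one.
It is {\em live} on round $i\ge j$ if $\eta\le g_{i'}(a)/2$ for all $i'\in[j,i]$, and its wealth is then multiplied by $1+\eta\hat r_i(a)$.
We take $w_i(a)$ proportional to the sum of $\eta\times$wealth over the live bettors on $a$, or uniform if no bettor is live.

\paragraph{Reporting.}
After the task, write $G=G_{m-1}$, $W=W_m$, and
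\[
\sigma(a)=\hat L_m(a)-W(a)+4b(a),\qquad
\hat\chi(a)=-\sum_ig_i(a)\hat r_i(a),\qquad
\omega(a)=b(a)\sqrt{\frac{N(a)}m}+\frac{b(a)^2}m,
\]
where $N(a)=\sum_i(1-w_i(a))$.
So $\sigma(a)$ is a handicapped score, $\hat\chi(a)$ estimates the cost of probing $a$, and $\omega(a)$ is a data-dependent regret bound against $a$.

The {\bf winner} $\hat a$ minimizes $\sigma$.
If $G(\hat a)>0$, the {\bf pacer} is an arm attaining $\Phi_j$ at a round $j$ attaining $G(\hat a)$; it differs from $\hat a$.
The task is {\bf close} if some $a\ne\hat a$ has $\sigma(a)\le\sigma(\hat a)+100W(\hat a)$.
The base-learner reports the following.
\begin{enumerate}
\item {\bf Bills.} Set $e(a)=\min\{\hat\chi(a)_+,\kappa x(a)b(a)\}$ if $b(a)>b(\hat a)$, and $e(a)=0$ otherwise.
The unbilled cost is $X=\sum_a(\hat\chi(a)_+-e(a))\ge0$.
\item {\bf Prizes.} If the task is close, the winner gets $f(\hat a)=b(\hat a)$ and the pacer $v$, if any, gets $f(v)=\min\{b(v),G(\hat a)\}$.
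All other prizes are zero.
\item A {\bf bonus} $\theta=\min\{b(\hat a),\omega(\hat a)+X\}$, to be used for lowering the winner's handicap.
\end{enumerate}
Prizes let the meta-learner discover arms it has been missing.
The bonus speeds up an arm that already wins, in proportion to what its win cost.

\subsection{A meta-algorithm for tuning the handicaps}

The meta-learner has one parameter $s\in[d]$, with default value $d$.
It uses handicaps $b_k=2^{1-k}m$, whose rates are $\gamma_k=\Lambda m/b_k^2$.
Let
\[
D_0=\sqrt{dmT/s},\qquad\Omega=\sqrt{sdmT},\qquad b_{\min}=\max\big\{\sqrt{\Lambda m/\beta},\ 8d\Lambda m/(\beta D_0)\big\},
\]
and let $K$ be the number of $k\ge1$ with $b_k\ge b_{\min}$.
Each {\bf account} $(a,k)\in[d]\times[K]$ has a debt $D(a,k)$, which sets the probability that the account is drawn.
A common {\bf rent} $\mu_t$ keeps the expected load below $\beta$.

\begin{algorithm}[t]
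\DontPrintSemicolon
\caption{Meta-learns the handicaps of the base-learner.}\label{alg:meta}
{\bf Warm-up:} run tasks with all handicaps equal to $\bar b=\min\{2m,\sqrt{\Lambda dm/\xi}\}$. After each, set $z_t=\bar b$ if it was close and $z_t=\theta$ otherwise. Stop once $\sum_tz_t>\lambda^4\Omega$.\;
$D(a,k)\gets D_0$ for all accounts\;
\For{each remaining task $t$}{
draw each account independently with probability $p(a,k)=b_k/\max\{b_k,D(a,k)\}$\;
let $k(a)$ be the largest $k$ drawn for arm $a$, or $0$ if there is none, and set $b(a)=b_{k(a)}$\;
\lIf{the load exceeds $\xi$}{play arbitrarily and skip the updates below}
run the base-learner with handicaps $b$ to obtain $\hat a$, $e$, $f$, $\theta$\;
\lFor{$a$ with $k(a)\ge1$}{add $\big(e(a)-\alpha f(a)\big)/p(a,k(a))$ to $D(a,k(a))$}
\lIf{$k(\hat a)<K$}{subtract $\alpha\theta$ from $D(\hat a,k(\hat a)+1)$}
add $\mu_t\gamma_k$ to every $D(a,k)$, with the least $\mu_t\ge0$ that makes the new $\sum_{a,k}p(a,k)\gamma_k\le\beta$\;
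}
\end{algorithm}

\begin{Thm}[proved in Appendix~\ref{app:meta}]\label{thm:main}
For every fixed $q\in\triangle$ with at most $s$ nonzero entries, Algorithm~\ref{alg:meta} satisfies
\[
\Reg\lesssim\log^4(dm)\left(\E\sum_{t=1}^TU_t(q)+\min\left\{\sqrt{sdmT},\ \E\sum_{t=1}^TU_t(\unif)\right\}\right).
\]
\end{Thm}

With $s=d$ the theorem applies to every $q$.
Taking $q=\unif$ then shows that meta-learning is safe: the total regret is at most the sum of the single-task bounds $\tilde\BigO(\min\{\sqrt{dm},d/\Delta_t\}+\zeta_t)$.
The algorithm is also efficient.
Live bettors with the same $(a,\eta)$ can be merged, so a round takes $\BigO(d\log m)$ time.
Each task adds a one-dimensional search for $\mu_t$.

\section{Multi-armed bandits in both worlds}

In this section the task sequence is fixed in advance, so $q$ may be chosen in hindsight.

\subsection{Adapting to a small set of optimal arms, task by task}

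\begin{Cor}\label{cor:sparse}
If $\mathring a_1,\dots,\mathring a_T$ take at most $s$ values, then Algorithm~\ref{alg:meta} has task-averaged regret~\eqref{eq:headline}.
If moreover every task admits the pair $(\Delta,0)$, its task-averaged regret is
\begin{equation}\label{eq:rate}
\tilde\BigO\Big(\min\big\{\sqrt{sm},s/\Delta\big\}+\min\big\{\sqrt{sdm/T},d/\Delta\big\}\Big).
\end{equation}
\end{Cor}

This follows by taking $q$ uniform on $s$ arms that include the comparators, since then $U_t(q)\le2\min\{\sqrt{sm},s/\Delta_t\}+\zeta_t$.
Suppose, for instance, that an unknown fraction $\pi$ of the tasks is adversarial and the rest have gap $\Delta$.
Then the regret as $T\to\infty$ is $\tilde\BigO(\pi\sqrt{sm}+s/\Delta)$, so the adversarial tasks do not damage the rate on the others.

\subsection{Adapting to the entropy of the true optima}

Define the {\bf truncated entropy} $\Ent_\Delta(q)=\sum_a\min\{\sqrt{mq(a)},1/\Delta\}$.
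Let $\bar q$ be the empirical distribution of the true optimal arms.
If every task admits $(\Delta,0)$, then each of the first two terms of $U_t(\bar q)$ averages to at most $\Ent_\Delta(\bar q)$.

\begin{Cor}\label{cor:entropy}
If every task admits the pair $(\Delta,0)$, then Algorithm~\ref{alg:meta} with $s=d$ has task-averaged regret $\tilde\BigO\big(\Ent_\Delta(\bar q)+d\sqrt{m/T}\big)$.
For $\Delta=0$ this holds for every task sequence.
\end{Cor}

This gives a single notion of task-similarity for both worlds: {\em an arm costs the square root of $m$ times its frequency of being optimal, but never more than $1/\Delta$.}

To compare with \citet{khodak2023}, let $H_\tau(q)=(\sum_aq(a)^\tau-1)/(1-\tau)$ be the Tsallis entropy, for $\tau\in(0,1)$.
We have $\sum_aq(a)^\tau(1-q(a))\le H_\tau(q)$ and $\sum_aq(a)^{1-\tau}\le d^\tau$, so Cauchy--Schwarz gives
\[
\Ent_0(q)\le\sqrt m+\sum_a\sqrt{mq(a)(1-q(a))}\le\sqrt m+\inf_\tau\sqrt{H_\tau(q)d^\tau m}.
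\]
Up to logarithmic factors and an additive $\sqrt m$, we thus recover their leading term, for the true optima and without a gap.
The rate in $T$ improves from $T^{-1/4}$ or $T^{-1/3}$ to $T^{-1/2}$.

\subsection{Robustness to outliers}

Suppose that all but $T^p$ of the optimal arms lie in a set of size $s_0$, which the learner does not know.
Cauchy--Schwarz gives $\Ent_\Delta(\bar q)\le\min\{\sqrt{s_0m},s_0/\Delta\}+\sqrt{dm}\,T^{-(1-p)/2}$.
The effect of the outliers therefore decays polynomially in $T$, with an exponent independent of $d$.
The corresponding exponent in \citet{khodak2023} is $\frac{1-p}{2\log d}$.

\section{Lower bounds}

Both terms of~\eqref{eq:rate} are necessary, even for a learner that knows $\Delta$ and knows that the tasks are stochastic.

\begin{Thm}[proved in Appendix~\ref{app:lower}]\label{thm:lower}
Let $\Delta\in[0,\frac14]$, and consider stochastic Bernoulli tasks with gap at least $\Delta$.
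\begin{enumerate}
\item Let $q\in\triangle$ have all nonzero entries in $[\frac1m,\frac12]$.
There is a distribution over tasks, whose optimal arm has law $q$, such that every algorithm has $\Reg/T\gtrsim\Ent_\Delta(q)$ on i.i.d.\ tasks from it.
\item Let $2\le s\le\min\{d,T\}$ and $sd\le mT$.
For every algorithm there is a fixed task sequence with at most $s$ optimal arms on which $\Reg/T\gtrsim\min\{\sqrt{sdm/T},d/\Delta\}$.
\end{enumerate}
\end{Thm}

Combining (b) with (a) for a uniform $q$ gives the minimax rate.

\begin{Cor}
Let $2\le s\le\min\{d,m,T\}$ and $sd\le mT$.
For each $\Delta\in[0,\frac14]$, consider the task sequences that have at most $s$ optimal arms and in which every task admits $(\Delta,0)$.
Their minimax task-averaged regret is~\eqref{eq:rate}, up to a factor $\log^4(dm)$.
Algorithm~\ref{alg:meta} attains it for all $\Delta$ simultaneously.
\end{Cor}

\section{Conclusion and limitations}

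One meta-learner attains the minimax rates for stochastic and adversarial MAB tasks up to logarithmic factors, and it adapts to arbitrary mixtures of the two.
Our results have several limitations.
The factor $\log^4(dm)$ is larger than the single logarithm known for one task~\citep{zimmert2021}.
The bounds use only the smallest gap of each task and are linear in the corruption.
On adversarial tasks they do not fall below $\sqrt m$, even if one arm is always optimal.
The optimal additive term requires a bound on $s$.
Finally, we treat only MAB, and the same question for bandit linear optimization remains open.

\appendix

\section{Properties of the base-learner}

Fix one task and handicaps with load at most $\xi$.
Then $b(a)\ge\sqrt m$, so $W_i(a)\ge1$ for $i\ge1$.
Write
\[
L_i(a)=\sum_{j\le i}\ell_j(a),\qquad M_i=\sum_{j\le i}\langle w_j,\ell_j\rangle,\qquad\chi(a)=-\sum_ig_i(a)r_i(a),
\]
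and let $L=L_m$ and $M=M_m$.
Let $F=\theta+\sum_af(a)$ be the total credit.
Since $\E\hat\chi(a)=\E\chi(a)$, the learner's expected loss is
\begin{equation}\label{eq:loss}
\E\Big[M+\sum_a\chi(a)\Big]\le\E\Big[M+X+\sum_ae(a)\Big].
\end{equation}

\subsection{Concentration}

We use Freedman's inequality~\citep{freedman1975}.
If a martingale $S_i$ has increments bounded by $R$ and predictable variation $V_i$, then with probability at least $1-2e^{-\lambda}$ no $i$ has both $V_i\le v$ and $|S_i|\ge\sqrt{2v\lambda}+R\lambda$.
Now suppose the increments have predictable bounds $R_i\in[1,8m]$.
Stopping just before $R_i$ exceeds $R$, and taking a union bound over dyadic $R$ and $v$, gives
\begin{equation}\label{eq:freedman}
|S_i|\lesssim\sqrt{\lambda V_i}+\lambda\max_{j\le i}R_j\qquad\text{for all }i\le m,
\end{equation}
except with probability $\BigO(e^{-\lambda}\log^2(2m))$.
In Lemmas~\ref{lem:good} and~\ref{lem:probe} the implied constants do not depend on $c$.
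These two lemmas determine how large $c$ must be.

\begin{Lem}\label{lem:good}
With probability at least $1-\frac12(dm)^{-3}$, for all arms $a$ and all $0\le j\le i\le m$,
\begin{align}
|\hat L_i(a)-L_i(a)|&\le W_i(a),\label{eq:g1}\\
M_i-M_j&\le L_i(a)-L_j(a)+\min\big\{W_i(a),\ \omega(a)+G(a)/8\big\},\label{eq:g2}\\
|\hat\chi(a)-\chi(a)|&\lesssim\lambda+\sqrt{\lambda\textstyle\sum_{i'}g_{i'}(a)(1-w_{i'}(a))}.\label{eq:g3}
\end{align}
\end{Lem}
\begin{proof}
We omit the argument $a$.
We have $g_i=0$ exactly when $i\le i_0=b^2/(4m)$.
These rounds contribute at most $\min\{i,i_0\}\le B_i/2$ to~\eqref{eq:g1} and~\eqref{eq:g2}.
On later rounds $W_i\le2i$, so
\begin{equation}\label{eq:var}
\frac1{g_i}=\frac{W_i^2}{\Lambda i}\le\frac{2W_i}\Lambda,\qquad
\sum_{i_0<j\le i}\frac1{g_j}\le\frac{\lambda W_i^2}\Lambda,\qquad
\frac1{g_i}\le\frac1x+\frac{\min\{G,G^2/i\}}{64\Lambda}.
\end{equation}
The first two bounds and~\eqref{eq:freedman} give~\eqref{eq:g1}, because $\Lambda=c\lambda^2$.
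Next, $|\hat r_i|\le1/g_i$, and the conditional second moment of $\hat r_i$ is at most $2v_i$, where $v_i=(1-w_i)/g_i$.
Applying~\eqref{eq:freedman} to $g_i\hat r_i$ gives~\eqref{eq:g3}.

It remains to prove~\eqref{eq:g2}.
The total wealth of all bettors is a nonnegative martingale, since its expected increment is proportional to $\sum_aw_i(a)r_i(a)=0$.
For $z\ge-\frac12$ we have $1/(1+z)\le1-z+2z^2$.
Hence for each bettor $\exp(\eta\sum r_i-4\eta^2\sum v_i)/\text{wealth}$ is a supermartingale, where the sums run over its live rounds so far.
By Ville's inequality and a union bound, all these processes stay below $e^\lambda$ with the required probability.
On any interval $I$ of rounds after $i_0$ we then have $\sum_Ir_i\le2\lambda/\eta+4\eta\sum_Iv_i$, for every grid value $\eta\le\min_Ig_i/2$.
As $g_i\ge1/(4m)$, the grid is wide enough to optimize $\eta$, which gives
\[
\sum_Ir_i\lesssim\sqrt{\lambda\textstyle\sum_Iv_i}+\lambda\max_I1/g_i.
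\]
The first two bounds in~\eqref{eq:var} now yield the term $W_i$ in~\eqref{eq:g2}.
The third yields $\omega+G/8$, using $\Lambda/x=b^2/m=4i_0$.
\end{proof}

We call a run {\bf good} if~\eqref{eq:g1}--\eqref{eq:g3} hold.
The remaining lemmas of this appendix are deterministic statements about good runs.

\subsection{Arbitrary tasks}

The first lemma shows that the lag of an arm is a negative term in the regret against it.

\begin{Lem}\label{lem:lag}
For all arms $a,v$ and all $i\in[m]$:
\begin{enumerate}
\item $G_{i-1}(a)\le L_j(a)-M_j$ for some $j<i$, and $W_i(a)=\max\{B_i(a),G_{i-1}(a)/8\}$.
\item $M_i\le L_i(a)+B_i(a)-\frac78G_{i-1}(a)$ and $M\le L(a)+\omega(a)-\frac78G(a)$.
\item $L_i(a)\le\Phi_{i-1}+11W_i(a)\le L_i(v)+3W_i(v)+11W_i(a)$.
\item $L(a)+2b(a)-\frac14G(a)\le L(a)+4b(a)-2W(a)\le\sigma(a)\le L(a)+4b(a)$.
\end{enumerate}
\end{Lem}
\begin{proof}
By~\eqref{eq:g1} and~\eqref{eq:g2}, $\Phi_j\ge\min_v[L_j(v)+W_j(v)]\ge M_j$.
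This gives the first part of (a).
It follows that $G_{i-1}(a)\le i$, which gives the second.
For (b), add $M_j\le L_j(a)-G_{i-1}(a)$ to~\eqref{eq:g2}.
For (c), use $L_i(a)\le L_{i-1}(a)+1\le\Phi_{i-1}+G_{i-1}(a)+2W_{i-1}(a)+1$ and $\Phi_{i-1}\le L_{i-1}(v)+3W_{i-1}(v)$.
Part (d) follows from~\eqref{eq:g1} and $W\le b+G/8$.
\end{proof}

\begin{Lem}\label{lem:probe}
If $h\ge0$ and $L_i(a)-M_i\le14W_i(a)+h$ for all $i$, then $\hat\chi(a)\le\kappa x(a)(b(a)+h)$.
\end{Lem}
\begin{proof}
Omit $a$, and set $R_i=L_i-M_i$ and $g_{m+1}=0$.
By~\eqref{eq:g2}, $R_i\ge-W_i$.
Summation by parts gives $\chi=\sum_{i=1}^m(g_i-g_{i+1})R_i$.
At most one index has $g_i=0<g_{i+1}$, and it contributes at most $xi_0\le xb$.

If $g_i>0$, then $g_{i+1}\le(1+1/i)g_i$.
So the sequences $g_i$ and $\sqrt{g_i}$ have total variation $\BigO(\lambda x)$ and $\BigO(\lambda\sqrt x)$, respectively.
Also $W_i\le\sqrt{\Lambda m/g_i}$, so $|g_i-g_{i+1}|W_i\le3\sqrt{\Lambda m}\,|\sqrt{g_i}-\sqrt{g_{i+1}}|$.
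Since $\sqrt{\Lambda mx}=xb$, we obtain $\chi\lesssim\lambda x(b+h)$.
Finally, the error in~\eqref{eq:g3} is $\BigO(\lambda+\sqrt{\lambda mx})=\BigO(xb)$, because $xb\ge\Lambda/2$.
\end{proof}

Next we show that the credits and the unbilled cost are covered by the slack in the regret bound.

\begin{Lem}\label{lem:surplus}
Let $V=\min_a[L(a)+4b(a)]$ and $Y=V-M$.
Then $Y\ge b(\hat a)+\frac58G(\hat a)$, and
\[
M+X+4\alpha F\le V-\tfrac45Y=\tfrac15(V+4M).
\]
\end{Lem}
\begin{proof}
In this proof $b$, $G$, $W$ and $L$ without an argument refer to $\hat a$.
Lemma~\ref{lem:lag}(b,d) gives $M+b+\frac58G\le\sigma(\hat a)\le V$.
This is the first claim, and it implies $F\le2b+G\le2Y$.

Let $h=\max_{0\le i\le m}(\Phi_i-M_i)\ge0$.
We have $\Phi_i\le L_i(\hat a)+3W$, so~\eqref{eq:g2} and Lemma~\ref{lem:lag}(d) give
\[
h\le L+4W-M\le Y-4b+6W\le Y+2b+\tfrac34G\le3Y.
\]
By Lemma~\ref{lem:lag}(c), Lemma~\ref{lem:probe} applies to every arm with this $h$.
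An arm with $b(a)>b$ thus adds at most $\kappa x(a)h$ to $X$, and any other arm adds at most $\kappa x(a)(b+h)$.
Arms that are never probed add nothing.
Hence $X\le\kappa\xi(b+h)\le Y/25$, and so $X+4\alpha F\le Y/5$.
\end{proof}

Now fix a comparator $u$.
From here on we subtract $L(u)$ from $L(\cdot)$, $\sigma(\cdot)$, $M$ and $V$, so that $L(u)=0$.
Quantities with a round index are not shifted.
Define
\begin{gather*}
\Gamma(a)=\max_{0\le j\le m,\ v\ne u}\big[L_j(a)-L_j(v)-B_j(v)\big]\ge0,\\
A=\min_{a\ne u}\big[L(a)+4b(a)\big],\qquad A'=\min_{a\ne u}\big[L(a)+b(a)-\tfrac78\Gamma(a)\big]\le A.
\end{gather*}
These depend only on the losses and on the handicaps of arms {\em other than} $u$.
This is where we use that the losses are fixed before the task, and it lets us compare runs with different values of $b(u)$.
Let $\Miss$ be the event
\[
A+4A'>0\quad\text{and}\quad A<48b(u).
\]
It depends on the handicaps but not on the run, and it implies $A>0$.
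Part (c) below is the key step: if $u$ is missed at a cost of $A$, then with a suitable handicap it would have earned a prize of order $A$.

\begin{Lem}\label{lem:discover}
\leavevmode
\begin{enumerate}
\item If $\hat a=u$, then $M+X+4\alpha\sum_{a\ne u}f(a)\le4\theta$.
\item If $\hat a\ne u$, then $M+X+4\alpha F\le A1_\Miss$.
\item If $A+4A'>0$ and $48b(u)\le A<96b(u)$, then $f(u)=b(u)$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) If $\theta=b(u)$, use Lemma~\ref{lem:surplus} and $V\le4b(u)$.
Otherwise $\theta=\omega(u)+X$.
Then use $M\le\omega(u)-\frac78G(u)$ and the fact that the pacer's prize is at most $G(u)$.

For (b) and (c), we first show that $M\le A'$.
Lemma~\ref{lem:lag}(b) gives $M_j\le L_j(v)+B_j(v)$, so~\eqref{eq:g2} gives $M\le L(a)-\Gamma(a)+b(a)+G(a)/8$.
We also have $M\le L(a)+b(a)-\frac78G(a)$.
Averaging these with weights $\frac78$ and $\frac18$ cancels $G(a)$ and proves $M\le A'$.
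Since $V\le A$, Lemma~\ref{lem:surplus} yields
\begin{equation}\label{eq:AA}
M+X+4\alpha F\le\tfrac15(A+4A')\le A.
\end{equation}

Suppose now that $A+4A'>0$ and $48b(u)\le A$.
Every $a\ne u$ satisfies
\[
L(a)+2b(a)-\tfrac14\Gamma(a)\ge\tfrac13A+\tfrac23A'>A/6,
\]
whereas $\sigma(u)\le4b(u)\le A/12$.
If $\hat a\ne u$, Lemma~\ref{lem:lag}(d) therefore gives
\begin{equation}\label{eq:pacer}
A/12\ge\sigma(\hat a)>A/6+\tfrac14\big(\Gamma(\hat a)-G(\hat a)\big),\qquad\text{so}\qquad G(\hat a)>\Gamma(\hat a)+A/3.
\end{equation}

(b) By~\eqref{eq:AA}, it only remains to treat the case just considered.
There $Y\ge\frac58G(\hat a)>\frac5{24}A$, so $V-\frac45Y\le A/12-A/6<0$.

(c) Suppose $\hat a=u$.
Some other arm has score at most $A<96W(u)$, and $\sigma(u)\ge-2W(u)$.
So the task is close and $f(u)=b(u)$.

Suppose instead $\hat a\ne u$.
By~\eqref{eq:g1}, a pacer other than $u$ would imply $G(\hat a)\le\Gamma(\hat a)$.
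Thus~\eqref{eq:pacer} shows that $u$ is the pacer and that $G(\hat a)\ge b(u)$.
It also gives $\sigma(u)-\sigma(\hat a)\le G(\hat a)/4\le2W(\hat a)$.
So the task is close and again $f(u)=b(u)$.
\end{proof}

\subsection{Tasks with a gap}

Suppose the task admits the pair $(\Delta,\zeta)$ for comparator $u$, and assume that
\begin{equation}\label{eq:wlog}
(\Delta,\zeta)=(0,0)\qquad\text{or}\qquad m\Delta\ge\max\{1,100\zeta\}.
\end{equation}
Let $\rho(b)=\min\{b,b^2/(m\Delta)\}+\zeta$.

\begin{Lem}\label{lem:gap}
\leavevmode
\begin{enumerate}
\item $M+X+4\alpha F\lesssim\rho(b(u))$.
Moreover, either $b(u)\lesssim\rho(b(u))$, or $u$ wins, the task is not close, and $\theta\lesssim\rho(b(u))$.
\item If $\Delta>0$, then $A'>0$.
Also, every $a\ne u$ has $L(a)\ge0.99m\Delta$ and $\sigma(a)\ge\frac12(L(a)+4b(a))$.
\item If $\Delta>0$, then every arm $a$ has $e(a)\lesssim\lambda\Lambda/\Delta+x(a)\big(\zeta+L(\hat a)1\{a,\hat a,u\text{ distinct}\}\big)$.
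\end{enumerate}
\end{Lem}
\begin{proof}
Lemma~\ref{lem:surplus} always gives $M+X+4\alpha F\le4b(u)$.
This proves the lemma for $\Delta=0$, so let $\Delta>0$.

Put $\delta_i(a)=L_i(a)-L_i(u)+\sum_{j\le i}\zeta_j$.
This is nondecreasing in $i$, its increments are at least $\Delta$ if $a\ne u$, and $\delta_m(a)=L(a)+\zeta$.
Since $\langle w_i,\ell_i\rangle\ge\ell_i(u)-\zeta_i$, we have $L_i(a)-M_i\le\delta_i(a)$.
Hence both $G(a)$ and $\Gamma(a)$ are at most $L(a)+\zeta$.
For $a\ne u$ we also have $L(a)\ge m\Delta-\zeta\ge99\zeta$.
Part (b) now follows from Lemma~\ref{lem:lag}(d) and the definition of $A'$.

We need two more facts.
First, Lemma~\ref{lem:lag}(c) and $W_i(v)\le B_i(v)+\delta_m(v)/8$ give, for all $a$ and $v$,
\begin{equation}\label{eq:delta}
\delta_i(a)\le11W_i(a)+3B_i(v)+2\delta_m(v).
\end{equation}
Second, for $a\ne u$ and $h\ge0$,
\begin{equation}\label{eq:log}
\delta_i(a)\le22W_i(a)+h\ \text{ for all }i\qquad\Longrightarrow\qquad\hat\chi(a)\lesssim\lambda\Lambda/\Delta+x(a)h.
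\end{equation}
To prove~\eqref{eq:log}, let $S=\sum_ig_i(a)(\delta_i(a)-\delta_{i-1}(a))\ge\chi(a)$.
Rounds with $\delta_i\le2h$ contribute at most $2x(a)h$ to $S$.
On the other rounds $W_i\ge\delta_i/44$, so $g_i\lesssim\Lambda i/\delta_i^2\le\Lambda/(\Delta\delta_i)$.
Furthermore $\sum_i(\delta_i-\delta_{i-1})/\delta_i\le1+\log(2m^2)$.
Thus $S\lesssim\lambda\Lambda/\Delta+x(a)h$.
Since $\sum_ig_i(a)\le S/\Delta$, the error in~\eqref{eq:g3} is $\BigO(S+\lambda/\Delta)$.

(c) We may assume $b(a)>b(\hat a)$, since otherwise $e(a)=0$.
If $a\ne u$, apply~\eqref{eq:delta} with $v=\hat a$, noting that $B_i(\hat a)\le W_i(a)$.
Then apply~\eqref{eq:log} with $h=2(L(\hat a)+\zeta)$.
If $a=u$, then $4b(u)\ge\sigma(\hat a)\ge m\Delta/3$ by (b), so $e(u)\le\kappa\Lambda m/b(u)\lesssim\lambda\Lambda/\Delta$.

(a) Suppose $u$ does not win, or it wins a close task.
Then some $a\ne u$ has
\[
m\Delta/3\le\sigma(a)\le\sigma(u)+100W(u)\le104b(u)+m\Delta/8,
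\]
where we used $G(u)\le\zeta$.
So $b(u)\gtrsim m\Delta$, hence $b(u)\lesssim\rho(b(u))$, and we are done.

Otherwise $F=\theta\le\omega(u)+X$ and $M\le\omega(u)$.
With $\pi=b(u)^2/(m\Delta)$, it suffices to show that $\omega(u)+X\lesssim\pi+\zeta$.
Definition~\ref{def:gap} gives $N(u)\Delta\le M+\zeta\le\omega(u)+\zeta$.
So $\omega(u)\le\sqrt{\pi(\omega(u)+\zeta)}+\pi$, and therefore $\omega(u)\lesssim\pi+\zeta$.
To bound $X$ we split the probed arms into three groups.
\begin{itemize}[leftmargin=*,topsep=2pt,itemsep=1pt]
\item The arm $u$ has $\chi(u)\le\zeta$, so $\hat\chi(u)\lesssim\zeta+\omega(u)$ by~\eqref{eq:g3}.
\item If $b(a)>b(u)$, then~\eqref{eq:delta} with $v=u$ lets us apply Lemma~\ref{lem:probe} with $h=2\zeta$.
These arms add at most $2\kappa\xi\zeta$ to $X$.
\item At most $\xi/x(u)$ arms remain.
We have $3B_i(u)\le i\Delta/2+9\pi/2$ and $\delta_i(a)\ge i\Delta$, so~\eqref{eq:delta} gives $\delta_i(a)\le22W_i(a)+9\pi+4\zeta$.
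By~\eqref{eq:log}, these arms add $\BigO\big(\xi\lambda\Lambda/(x(u)\Delta)+\pi+\zeta\big)=\BigO(\pi+\zeta)$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:meta}

Note that $U_t\ge1$.
By the AM--GM inequality, replacing $(\Delta_t,\zeta_t)$ with $(0,0)$ raises $U_t$ by at most $2m\Delta_t$.
If~\eqref{eq:wlog} fails, this increase is $\BigO(U_t)$.
So we may assume~\eqref{eq:wlog} for every task.
We first analyze the main loop and show that its regret is $\BigO(\lambda^4(\E\sum_tU_t(q)+\Omega))$.

\subsection{Benchmark accounts}

Let $\nu\le\frac18$ be a small absolute constant, fixed in Section~\ref{app:end}.
Until then no implied constant depends on it.
Let $k^*(a)$ be the largest $k\in[K]$ with $\gamma_k\le\nu\beta q(a)$, or $0$ if there is none, and let $b^*(a)=b_{k^*(a)}$.
Call $(a,k)$ a {\bf benchmark account} if $1\le k\le k^*(a)$.
There are at most $sK\le s\lambda$ benchmark accounts, and their rates sum to at most $2\nu\beta$.

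We have $b^*(a)\le2\min\{m,\sqrt{\Lambda m/(\nu\beta q(a))}+8d\Lambda m/(\beta D_0)\}$.
Also $\Lambda/\beta\lesssim\lambda^4$ and $dmT/D_0=sD_0=\Omega$.
Therefore
\begin{equation}\label{eq:Z}
\E\sum_t\rho_t(b^*(\mathring a_t))\lesssim\mathsf Z,\qquad\text{where}\quad\mathsf Z=\frac{\lambda^4}\nu\Big(\E\sum_tU_t(q)+\Omega\Big).
\end{equation}

Within a task, let $\tilde e(a,k)=1\{k(a)=k\}\,e(a)/p(a,k)$, and define $\tilde f(a,k)$ in the same way.
Let $\theta(a,k)$ be $\theta$ if that account receives the bonus, and zero otherwise.
Let $e'$ be the total of the bills charged to non-benchmark accounts, and let $F'$ be the total of the prizes and bonus given to them.
If the load exceeds $\xi$, we set $X=e=f=\theta=\mu_t=0$, let $M$ be the learner's regret on the task, and count the run as not good.
Define
\begin{gather*}
\mathsf A=\E\sum_tA1_\Miss,\qquad
\mathsf B=\E\sum_t\sum_{\text{benchmark}}\tilde e,\qquad
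\mathsf C=\E\sum_t\sum_{\text{benchmark}}1\{p<1\}\big(\tilde f(a,k)+\theta(a,k)\big),\\
\mathsf Q=\E\sum_t(M+X+4\alpha F'),\qquad\mathsf R=\beta\,\E\sum_t\mu_t,
\end{gather*}
where $u=\mathring a_t$ on task $t$.
All of these are finite.

The drawn rates are independent, lie in $[0,\beta]$, and have total mean at most $\beta$.
By a Chernoff bound their sum exceeds $\xi-\beta=(\lambda-1)\beta$ with probability at most $e^{3-\lambda}$.
Together with Lemma~\ref{lem:good}, this shows that a run is good with probability at least $1-\varepsilon$, where $\varepsilon=(dm)^{-3}$.
The same holds conditionally on the value of any one $k(a)$.
On every run $M+X+F\lesssim dm$, $e(a)\le2m$ and $A\le9m$.
So runs that are not good contribute $\BigO(1)$ per task to each estimate below.

\subsection{From regret to credits}

\begin{Lem}\label{lem:credits}
$\mathsf Q\lesssim\mathsf Z+\mathsf C+\mathsf A$, \ $\mathsf A\lesssim\mathsf Z+\mathsf C$, \ and \ $\mathsf B\lesssim\mathsf Z+\nu\mathsf A$.
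\end{Lem}
\begin{proof}
Fix a task.
All probabilities in this proof are conditional on the past and on the task's losses.

{\em First bound.}
Consider a good run.
If $k(u)\ge k^*(u)$, then $M+X+4\alpha F'\lesssim\rho(b^*(u))$ by Lemma~\ref{lem:gap}(a).
Suppose $k(u)<k^*(u)$.
If $u$ wins, the bonus goes to a benchmark account that was not drawn, and so has $p<1$.
Neither the bonus nor the prize of $u$ counts toward $F'$, so Lemma~\ref{lem:discover}(a) gives the bound $4\theta$.
If $u$ does not win, Lemma~\ref{lem:discover}(b) gives the bound $A1_\Miss$.
Now sum over tasks and use~\eqref{eq:Z}.

{\em Second bound.}
Since $\Pr(k(a)=k)=p(a,k)\Pr(k(a)\le k)$, we have
\begin{equation}\label{eq:iw}
\E\tilde f(a,k)=\Pr(k(a)\le k)\ \E[f(a)\mid k(a)=k],
\end{equation}
and likewise for $\tilde e$.
Both sides are zero if $\Pr(k(a)\le k)=0$.

Let $\Miss_k$ be the event that $A+4A'>0$ and $48b_k\le A<96b_k$.
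It is independent of $k(u)$.
By~\eqref{eq:iw} and Lemma~\ref{lem:discover}(c),
\[
\E\tilde f(u,k)\ge b_k\Pr(k(u)\le k)\Pr(\Miss_k)-2m\varepsilon.
\]
On $\Miss\cap\Miss_k$ we have $b(u)>b_k$, so $k(u)<k$.
Hence, for $1\le k\le k^*(u)$,
\[
\E[A1_{\Miss\cap\Miss_k}]\le96\cdot1\{p(u,k)<1\}\big(\E\tilde f(u,k)+2m\varepsilon\big).
\]
These events cover $\Miss\cap\{A\ge48b^*(u)\}$.
On the rest of $\Miss$ we have $A<48b^*(u)$, and also $A\ge0.99m\Delta$ by Lemma~\ref{lem:gap}(b).
There $A\lesssim\rho(b^*(u))$, and the bound follows from~\eqref{eq:Z}.

{\em Third bound.}
We always have $\E\tilde e(a,k)\le\kappa\gamma_kb_k=\kappa\sqrt{\Lambda m\gamma_k}$.
Over $k\le k^*(a)$ this sums to $\BigO(\lambda\sqrt{mq(a)})$.

If $\Delta>0$ we can instead use Lemma~\ref{lem:gap}(c).
Consider a good run with $k(a)=k$ in which $a$, $\hat a$ and $u$ are distinct.
By Lemma~\ref{lem:gap}(b),
\[
L(\hat a)+4b(\hat a)\le2\sigma(\hat a)\le2\min\{A,4b(u)\}.
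\]
Now replace $k(a)$ by any value at most $k$, keeping the other handicaps.
This cannot decrease $A$.
It also leaves $A\le L(\hat a)+4b(\hat a)\le8b(u)$ and $A'>0$.
So $\Miss$ holds for the new handicaps, and $L(\hat a)\le2A1_\Miss$ for them.
The handicaps of different arms are independent, so~\eqref{eq:iw} gives
\[
\E\tilde e(a,k)\lesssim\lambda\Lambda/\Delta+\gamma_k\big(\zeta+\E[A1_\Miss]\big)+m\varepsilon.
\]
Use the better of the two estimates for each arm and sum over the benchmark accounts.
The result is $\BigO(\lambda^4U_t(q)+\nu\,\E[A1_\Miss])$.
\end{proof}

\subsection{Balancing the accounts}

\begin{Lem}\label{lem:ledger}
$\mathsf C\lesssim\mathsf Z+\mathsf B+\nu\mathsf R$, \ and \ $\E\sum_te'+\mathsf R\le4\alpha\,\E\sum_tF'+\BigO(\mathsf Z)$.
\end{Lem}
\begin{proof}
On every run, the bill and the prize of an account $(a,k)$ are at most $b_k$, and its bonus is at most $2b_k$.
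An account that receives the bonus has no bill or prize on that task.

{\em First bound.}
Consider a benchmark account.
If $p<1$, then $D>b_k$ and $\alpha(\tilde f+\theta(a,k))\le2\alpha D$, so the debt stays positive.
Thus on every task $\max\{D,0\}$ increases by at most
\[
\tilde e+\mu_t\gamma_k-\alpha1\{p<1\}\big(\tilde f+\theta(a,k)\big).
\]
Summing over tasks and benchmark accounts gives $\alpha\mathsf C\le sKD_0+\mathsf B+2\nu\mathsf R$.

{\em Second bound.}
Give each account the concave potential $\Psi(D)=\int_{D_0}^Db_k/\max\{b_k,z\}\,dz$, whose derivative is $p$.
We track the sum of $\Psi$ over the non-benchmark accounts.

Adding $(e-\alpha f)/p$ to a debt changes $p$ by at most a factor of two, so it changes $\Psi$ by at least $e/2-2\alpha f$.
The bonus changes $\Psi$ by at least $-\alpha\theta$.
While the rent grows from $0$ to $\mu_t$, the sum $\sum p\gamma_k$ over all accounts exceeds $\beta$.
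The benchmark accounts make up at most $\beta/4$ of this sum.
So the rent raises our total by at least $\frac34\beta\mu_t$.

In the other direction, let $p_0(k)\le b_k/D_0$ be the initial value of $p(a,k)$.
By concavity, the final potential of an account is at most $p_0(k)\sum_t(\tilde e+\mu_t\gamma_k)$.
The choice of $b_{\min}$ ensures $\sum_{a,k}p_0(k)\gamma_k\le2d\Lambda m/(b_{\min}D_0)\le\beta/4$.
Comparing the two estimates gives
\[
\sum_t\big(\tfrac12e'-2\alpha F'+\tfrac12\beta\mu_t\big)\le\sum_t\sum_{a,k}p_0(k)\,\tilde e(a,k).
\]
Since $\E\tilde e(a,k)\le\kappa\Lambda m/b_k$, the right side has expectation at most $TdK\kappa\Lambda m/D_0\lesssim\lambda^4\Omega$.
\end{proof}

\subsection{Conclusion of the proof}\label{app:end}

Lemmas~\ref{lem:credits} and~\ref{lem:ledger} give $\mathsf C\lesssim\mathsf Z+\nu\mathsf C+\nu\mathsf R$.
So for small enough $\nu$, each of $\mathsf A$, $\mathsf B$, $\mathsf C$ and $\mathsf Q$ is at most $\BigO(\mathsf Z+\nu\mathsf R)$.
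The bills of benchmark accounts total at most $\mathsf B$ in expectation.
By~\eqref{eq:loss} and Lemma~\ref{lem:ledger}, the regret of the main loop is therefore at most
\[
\E\sum_t(M+X+e')+\mathsf B\le\mathsf Q+\mathsf B-\mathsf R+\BigO(\mathsf Z)\le\BigO(\mathsf Z+\nu\mathsf R)-\mathsf R.
\]
Fixing a small enough absolute constant $\nu$ makes this $\BigO(\lambda^4(\E\sum_tU_t(q)+\Omega))$.

It remains to account for the warm-up.
There the load is at most $\xi$, and there are no bills because all handicaps are equal.
We claim that every good run satisfies
\begin{equation}\label{eq:warm}
M+X\le4z_t\lesssim\rho_t(\bar b)\lesssim\lambda^3U_t(\unif).
\end{equation}
If the task is close, the first inequality is Lemma~\ref{lem:surplus}.
If it is not, Lemma~\ref{lem:lag}(d) shows that $\hat a$ minimizes $L$.
The regret against $u$ is then at most the regret against $\hat a$, and Lemma~\ref{lem:discover}(a) with comparator $\hat a$ gives the bound.
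The second inequality is Lemma~\ref{lem:gap}(a), and the third holds because $\Lambda/\xi\lesssim\lambda^3$.

Let $J$ be the final value of $\sum_tz_t$.
The stopping rule and~\eqref{eq:warm} give $\E J\lesssim\lambda^4\min\{\Omega,\E\sum_tU_t(\unif)\}$.
The regret of the warm-up is $\BigO(\E J+T)$.
The main loop runs only if $J>\lambda^4\Omega$.
Applying its bound conditionally on the warm-up, its additive term has expectation $\BigO(\lambda^4\Omega\Pr(J>\lambda^4\Omega))=\BigO(\E J)$.
This proves Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both parts use a standard change of measure, as in \citet{garivier2011} and \citet{lattimore2015}.

\begin{Lem}\label{lem:two}
Suppose two Bernoulli environments differ only in one arm on a fixed set of $n$ rounds, where its mean is $\frac12+\delta$ under $P_0$ and $\frac12-\delta$ under $P_1$.
Assume $\delta\le\frac14$ and $n\delta^2\ge\frac1{16}$.
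Let $N$ be the number of pulls of that arm on those rounds.
If $\E_0N\le1/(1000\delta^2)$, then $\E_1[n-N]\ge n/4$.
\end{Lem}
\begin{proof}
By the chain rule, $\mathrm{KL}(P_0\|P_1)\le16\delta^2\E_0N\le0.016$.
By Pinsker's inequality, the total variation distance is at most $0.09$.
Markov's inequality gives $P_0(N>n/2)\le0.032$.
Hence $P_1(N\le n/2)\ge\frac12$.
\end{proof}

\paragraph{Part (a).}
Since $\max_aq(a)\le\frac12$, the support of $q$ splits into sets $I$ and $I'$, each of mass at least $\frac14$.
Label them so that $I'$ contributes at least half of $\Ent_\Delta(q)$.
For $a\in I'$ let $\delta_a=\max\{\Delta,1/(4\sqrt{mq(a)})\}\le\frac14$.

For $v\in I$, let $P_v$ be the task in which $v$ has mean $\frac12$, each $a\in I'$ has mean $\frac12+\delta_a$, and all other arms have mean $1$.
Let $P_{v,a}$ be the same task except that $a\in I'$ has mean $\frac12-\delta_a$.
Draw $P_v$ with probability $q(v)$, and $P_{v,a}$ with probability $q(a)q(v)/q(I)$.
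All gaps are at least $\Delta$, and the optimal arm has law $q$.

Earlier tasks are independent of the current one, so they act only as internal randomness of the learner.
With $N_a$ the number of pulls of arm $a$, the expected regret on any task is at least
\[
\sum_{v\in I}\frac{q(v)}{q(I)}\sum_{a\in I'}\delta_a\Big(q(I)\,\E_vN_a+q(a)\,\E_{v,a}[m-N_a]\Big).
\]
By Lemma~\ref{lem:two} and $mq(a)\delta_a^2\ge\frac1{16}$, each inner summand is $\gtrsim1/\delta_a\ge\min\{\sqrt{mq(a)},1/\Delta\}$.
Summing over $I'$ proves the claim.

\paragraph{Part (b).}
Form $s-1$ phases of $T'=\lfloor T/(s-1)\rfloor\ge T/(2s)$ tasks each.
Let
\[
\psi=\sqrt{dT/(sm)},\qquad\delta=\max\{\Delta,\min\{\psi,1\}/4\},\qquad n=\lceil\psi/2\rceil.
\]
The assumption $sd\le mT$ gives $n\le T'$.
The assumption $s\le d$ gives $nm\delta^2\ge\frac1{16}$.
Also, $n\delta$ is within constant factors of $\max\{\Delta,\psi\}$.

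In the default task, arm $1$ has mean $\frac12$ and all other arms have mean $\frac12+\delta$.
Each phase contains $\lfloor T'/n\rfloor$ disjoint blocks of $n$ tasks.
A {\em cell} is a pair consisting of such a block and an arm other than $1$, so a phase has $k\gtrsim dT/(sn)$ cells.
Independently in each phase, with probability $\frac12$ we pick a uniformly random cell and lower the mean of its arm to $\frac12-\delta$ throughout its block.
All other tasks are the default task.
At most $s$ arms are ever optimal, and all gaps are at least $\Delta$.

Fix a phase, and consider the expected number of suboptimal pulls in it when no cell is picked.
If this number exceeds $k/(2000\delta^2)$, the expected regret in the phase is $\gtrsim k/\delta$.
Otherwise at least half of the cells satisfy the hypothesis of Lemma~\ref{lem:two}, with $nm$ rounds, and the expected regret is $\gtrsim nm\delta$.
Since $m\psi=dT/(s\psi)$, both quantities are $\gtrsim dT/(s\max\{\Delta,\psi\})$.
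Summing over the phases gives expected regret $\gtrsim\min\{dT/\Delta,\sqrt{sdmT}\}$.
Some fixed sequence in the support attains at least this expectation.\qed

\end{document}
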